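# On the Zhao–Fan Updating Rule of the Levenberg–Marquardt Parameter at Singular Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao and Fan proposed a Levenberg–Marquardt (LM) algorithm whose parameter contains a multiplier that is enlarged by a factor $c_0>1$ when the gradient is small, even after a successful step. We determine its convergence rates at a singular solution whose reduced equation has a leading form of degree $q\ge2$ without nontrivial zeros. The local error bound fails there. Every sequence converging to such a solution does so quadratically, linearly, or at the exact rate $k^{-1/(2q-3)}$. For analytic systems with finitely many solutions, the quadratic case arises only from a null set of starting points. If a curvature constant is small, the linear case is impossible for $c_0\ge(q/(q-1))^2$, and this threshold is sharp. For $q=2$ it equals 4, the value used by Zhao and Fan. With this value, the error on Powell's singular function is of exact order $1/k$ from almost every starting point.

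**Keywords** Levenberg–Marquardt method · Nonlinear equations · Singular solution · Updating rule · Sublinear convergence

## 1 Introduction

This paper concerns the nonlinear system

$$F(x)=0,\qquad F:R^n\to R^n, \tag{1.1}$$

with a smooth mapping $F$ and Jacobian $J$. Write $F_k=F(x_k)$, $J_k=J(x_k)$ and $g_k=J_k^TF_k$. We study the LM step

$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}g_k,\qquad \lambda_k=\mu_k\|F_k\|^2, \tag{1.2}$$

which is accepted or rejected according to the ratio

$$r_k=\frac{Ared_k}{Pred_k}=\frac{\|F_k\|^2-\|F(x_k+d_k)\|^2}{\|F_k\|^2-\|F_k+J_kd_k\|^2}.$$

Classical algorithms also let $r_k$ control the multiplier (cf. [4]):

$$\mu_{k+1}=\begin{cases}c_0\mu_k,&r_k<p_1,\\ \mu_k,&r_k\in[p_1,p_2],\\ \max\{c_1\mu_k,m\},&r_k>p_2.\end{cases} \tag{1.3}$$

After an accepted step, Zhao and Fan [13] instead set

$$\mu_{k+1}=\begin{cases}c_0\mu_k,&\mu_k\|g_k\|<p_1,\\ \mu_k,&\mu_k\|g_k\|\in[p_1,p_2],\\ \max\{c_1\mu_k,m\},&\mu_k\|g_k\|>p_2.\end{cases} \tag{1.4}$$

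Similar tests are used in trust region and LM methods with random models [2,3]. The analysis in [13] gives global convergence, and quadratic convergence under the local error bound condition of [12]. The test problems of [13], however, have singular Jacobians at the solution by construction, and the error bound never holds at an isolated singular solution. What does (1.4) do at such a solution?

Newton's method converges linearly from starlike domains at regular singularities [6], with the ratio $1-1/q$ familiar from scalar roots of multiplicity $q$. Izmailov, Kurennoy and Solodov [7] extended the 2-regular case to a class of methods that includes the LM method. Ahookhosh et al. [1] obtained upper bounds on the LM error under Hölderian error bounds and the Łojasiewicz inequality. These LM results concern parameters with bounded multipliers, whereas (1.4) forces $\mu_k\to\infty$. Recently, Rieussec and Bastin [9] showed that a trust region radius tied to the gradient can remain active forever at a nondegenerate minimizer. We know of no analysis of (1.4) at isolated singular solutions.

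We show that the outcome is decided by a competition. A Newton-like step multiplies $\|x_k-x^*\|^2$ by $(1-1/q)^2$, while (1.4) multiplies $\mu_k$ by $c_0$. If the product $\mu_k\|x_k-x^*\|^2$ becomes large late in the iteration, it never becomes small again. For solutions of order $q$ in the sense of Assumption 2.1, we prove the following.

1. The convergence is quadratic, linear, or of exact order $k^{-1/(2q-3)}$ (Theorem 3.1). The first case has measure zero if $F$ is analytic with finitely many zeros (Theorem 3.2).
2. If $c_0\ge(q/(q-1))^2$ and an explicit curvature constant is small, linear convergence is impossible (Theorem 4.1). The threshold is sharp, and the curvature condition cannot be dropped for $q=2$ (Theorems 4.3 and 4.4).
3. If $J(x^*)$ has rank $n-1$, $q\ge3$, and the acceptance threshold is at most $0.86$, we give a necessary and sufficient condition for linear convergence to be possible (Corollary 4.1).

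Section 2 states the algorithm and estimates a single step. Section 3 derives the three rates, and Sect. 4 studies which of them occur. Section 5 applies the results to Powell's singular function and to a test problem of [13]. Section 6 contains closing remarks.

## 2 The LM Algorithm and Singular Solutions

The algorithm of [13], with stopping tolerance zero, reads as follows.

**Algorithm 2.1**

Step 1. Choose $x_0\in R^n$, $\mu_0>m>0$, $0<p_0<p_1<p_2<1$ and $0<c_1<1<c_0$. Put $k:=0$.

Step 2. Stop if $g_k=0$. Otherwise compute $d_k$ from (1.2).

Step 3. If $r_k\ge p_0$, the iteration is *successful*: put $x_{k+1}=x_k+d_k$ and apply (1.4). If not, put $x_{k+1}=x_k$ and $\mu_{k+1}=c_0\mu_k$. Increase $k$ by one and return to Step 2.

In all cases, $\mu_k\ge m$, $c_1\mu_k\le\mu_{k+1}\le c_0\mu_k$ and $\|F_{k+1}\|\le\|F_k\|$.

Let $x^*$ be a solution, translated so that $x^*=0$. Put $J_*=J(0)$ and $N=\ker J_*$. Let $\Pi$ and $P$ be the orthogonal projectors onto $N$ and $(\operatorname{range}J_*)^\perp$. For a point $x$, write

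$$u=\Pi x,\quad y=x-u,\quad w=(I-P)F(x),\quad e=\|x\|,\quad f=\|F(x)\|,\quad g=J(x)^TF(x).$$

The derivative of $x\mapsto(u,w)$ at $0$ is $(\Pi,J_*)$, so this map has a local inverse $X(u,w)$. As in the Lyapunov–Schmidt reduction, put $h(u,w)=PF(X(u,w))$. Then $F(x)=w+h(u,w)$.

**Assumption 2.1** $N\ne\{0\}$, and for some integer $q\ge2$, $F$ is of class $C^{q+1}$ near $0$ and

$$h(u,0)=H(u)+O(\|u\|^{q+1}),$$

where $H$ is a homogeneous polynomial map of degree $q$ with $H(u)\ne0$ for all $u\in N\setminus\{0\}$.

We call $q$ the *order* of $x^*$. For $q=2$, the condition says that $PF''(0)[u,u]\ne0$ on $N\setminus\{0\}$, which holds for a generic second derivative whatever the dimension of $N$. If $\dim N=1$ and $F$ is analytic, every isolated solution satisfies the assumption, with $q$ its multiplicity.

Three constants will be used throughout:

$$\rho=1-\frac1q,\qquad \kappa=\max_{v\in N,\ \|v\|=1}\|J_*^TF''(0)[v,v]\|,\qquad \bar p=\min\Big\{p_1,\frac{c_1p_2}{c_0}\Big\}.$$

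The number $\kappa$ measures the curvature of the valley $\{w=0\}$. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. The letters $c,C$ denote positive constants that may change from line to line. Assumption 2.1 is in force in Sects. 2–4.

As in [5,13], we split the singular value decomposition as $J(x)=U_1\Sigma_1V_1^T+U_2\Sigma_2V_2^T$, where $\Sigma_2$ contains the $\dim N$ smallest singular values.

**Lemma 2.1** *For all $x\ne0$ near $0$, the following hold.*

*(a) $e^q\lesssim f\lesssim e$, $\ f\lesssim\|g\|+e^q$, and $\|y\|\lesssim\|g\|+e^2$.*

*(b) There is a vector $z=u/q+y+O(e^2)$ with $Jz=F+O(ef)$. Consequently, $g^Tz\asymp f^2$ and $\|g\|\gtrsim f^2/e$.*

*(c) $\|\Sigma_1^{-1}\|\lesssim1$, $\ \|\Sigma_2\|\lesssim f+e^{q-1}\lesssim\min\{e,f/e\}$, and $\|V_2V_2^T-\Pi\|\lesssim e$.*

*Proof* We have $e\asymp\|u\|+\|w\|$ and $w=J_*y+O(e^2)$. Since $h'(0,0)=0$,

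$$h=H(u)+O(\|u\|^{q+1}+e\|w\|),\quad h_u=H'(u)+O(\|u\|^q+\|w\|),\quad h_w=O(e). \tag{2.1}$$

(a) From $f^2=\|w\|^2+\|h\|^2$ we get $f\asymp\|w\|+\|u\|^q$. Moreover,

$$\|w\|\lesssim\|J_*^Tw\|=\|J_*^TF\|\le\|g\|+O(ef).$$

These relations and $\|y\|\lesssim\|J_*y\|$ give (a).

(b) Take $z=X_uu/q+X_ww$, which equals $u/q+y+O(e^2)$. By (2.1) and Euler's identity $H'(u)u=qH(u)$,

$$Jz=h_uu/q+w+h_ww=F+O(ef).$$

The remaining claims follow from $g^Tz=F^TJz$.

(c) The bound on $\Sigma_1^{-1}$ follows by continuity. For $v\in N$, we have $\Pi X_uv=v$ and

$$\|JX_uv\|=\|h_uv\|\lesssim(f+e^{q-1})\|v\|.$$

The Courant–Fischer theorem and (a) now bound $\Sigma_2$. Finally, $\|(I-\Pi)V_2\|\lesssim\|J_*V_2\|\lesssim e$, and the projectors $V_2V_2^T$ and $\Pi$ have equal rank. □

Next consider the LM step $d$ at $x$ with a multiplier $\mu\ge m$. Put

$$\lambda=\mu f^2,\qquad\tau=\mu e^2,\qquad M=(J^TJ+\lambda I)^{-1}J^TJ.$$

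The matrix $M$ is symmetric with eigenvalues in $[0,1]$, and $I-M=\lambda(J^TJ+\lambda I)^{-1}$.

**Lemma 2.2** *Uniformly for $x\ne0$ near $0$ and $\mu\ge m$, the following hold.*

*(a) $\mu\|d\|^2\le1/4$, $\ d=-Mz+O(e/\sqrt\mu)$, and $\|d\|\lesssim e$.*

*(b) $\|d\|\lesssim\|g\|+(f+e^{q-1})f/\lambda\lesssim\|g\|+1/(\mu e)$, and $\|d-\Pi d\|\lesssim\|g\|+e\|d\|$.*

*(c) $f^2/(1+\tau)\lesssim Pred\le2\|g\|^2/\lambda$.*

*(d) $|r-1|\lesssim(\mu f)^{-1}+(\mu f)^{-2}$.*

*Proof* Part (a) follows from Lemma 2.1(b) and

$$\|(J^TJ+\lambda I)^{-1}J^T\|\le\frac1{2\sqrt\lambda}. \tag{2.2}$$

Part (b) follows from Lemma 2.1(c), because $\|V_1^Td\|\lesssim\|g\|$ and $\|V_2^Td\|\le\|\Sigma_2\|f/\lambda$.

For (c), put $A=g^T(J^TJ+\lambda I)^{-1}g=\|Jd\|^2+\lambda\|d\|^2$. Then $Pred=A+\lambda\|d\|^2$ lies in $[A,2A]$, and $A\le\|g\|^2/\lambda$. The Cauchy–Schwarz inequality gives

$$f^4\lesssim(g^Tz)^2\le A\,(\|Jz\|^2+\lambda\|z\|^2)\lesssim Af^2(1+\tau).$$

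For (d), we use $\|F+Jd\|\le f$ and (a) to obtain

$$|Ared-Pred|\lesssim f\|d\|^2+\|d\|^4\lesssim(f+1/\mu)\|d\|^2,$$

and divide by $Pred\ge2\mu f^2\|d\|^2$. □

The quantity $\tau_k=\mu_ke_k^2$ governs the speed of the algorithm. We first treat the case where it is bounded.

**Lemma 2.3** *If an infinite sequence of iterates stays in a sufficiently small neighbourhood of $0$ and $\{\tau_k\}$ is bounded, then $e_k\to0$ R-linearly.*

*Proof* Let $s_k$ be the number of successful iterations among the first $k$. By Lemma 2.2(c), each of them reduces $f$ by a fixed factor. Hence $e_k\lesssim f_k^{1/q}\lesssim\theta^{s_k}$ for some $\theta<1$. We also have

$$e_k^2\lesssim1/\mu_k\lesssim c_0^{-k}(c_0/c_1)^{s_k}.$$

Choose $\beta>0$ with $(c_0/c_1)^\beta<c_0$. Use the first bound if $s_k\ge\beta k$, and the second otherwise. □

**Theorem 2.1** *If $x_0$ is sufficiently close to $x^*$, Algorithm 2.1 stops at $x^*$ or converges to $x^*$.*

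*Proof* Since $\|d_k\|\lesssim e_k$ and $e_k^q\lesssim f_k\le f_0$, induction keeps the iterates in any prescribed small neighbourhood. There $g$ vanishes only at $0$. Suppose that the sequence is infinite and $f_k\not\to0$. Then $f_k$ and $\|g_k\|$ are bounded away from zero. By Lemma 2.2(d) and (1.4), a sufficiently large $\mu_k$ is never increased. So $\{\tau_k\}$ is bounded, and Lemma 2.3 gives a contradiction. □

*Remark 2.1* Let $q=2$ and use the classical rule (1.3). By Lemma 2.2(d), $\mu_k$ is increased only when $\mu_kf_k\lesssim1$. Hence $\tau_k\lesssim\mu_kf_k$ is bounded, and the proof of Lemma 2.3 gives R-linear convergence. The slow convergence found below for $q=2$ is therefore caused by (1.4).

## 3 Local Convergence

In Sects. 3.1 and 3.2, $\{x_k\}$ is an infinite sequence generated by Algorithm 2.1 that converges to $x^*=0$. Constants may depend on the sequence, and estimates hold for all large $k$. Let $S$ be the set of successful iterations, and put

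$$\gamma_k=\mu_k\|g_k\|,\qquad\nu_k=\mu_ke_k^{2q-1}.$$

Lemma 2.2(d) gives

$$\gamma_k\lesssim\mu_kf_k\lesssim1\quad\text{for }k\notin S. \tag{3.1}$$

In particular, $S$ is infinite. Lemma 2.1 gives

$$\nu_k\lesssim\lambda_k/e_k\lesssim\gamma_k. \tag{3.2}$$

### 3.1 Some Properties

We begin with rough bounds on the multiplier.

**Lemma 3.1** *We have $\mu_k\to\infty$ and $\lambda_k\to0$, and $\{\nu_k\}$ is bounded.*

*Proof* Fix $L>0$. Since $g_k\to0$, eventually $\mu_k\le L$ implies $\mu_{k+1}=c_0\mu_k$. Also, $\mu_k>L$ implies $\mu_{k+1}>c_1L$. So $\liminf\mu_k\ge c_1L$ for every $L$.

Put $a_k=\mu_kf_k^{2-1/q}$. By Lemma 2.1, $a_k\lesssim\gamma_k$. If $\mu_{k+1}>\mu_k$, then $\gamma_k\lesssim1$ by (1.4) or (3.1), so $a_{k+1}\le c_0a_k\lesssim1$. Otherwise $a_{k+1}\le a_k$. Hence $\{a_k\}$ is bounded. It remains to note that $\lambda_k=a_kf_k^{1/q}$ and $\nu_k\lesssim a_k$. □

The next lemma estimates the quantity tested in (1.4).

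**Lemma 3.2** *We have $\gamma_k\lesssim1$, $\lambda_k\lesssim e_k$ and $\|d_k\|\lesssim e_k/\tau_k$. Moreover, for $k\in S$,*

$$\gamma_{k+1}\le\min\Big\{\frac{c_0\kappa}8,\frac C{\tau_k}\Big\}+C\nu_k+o(1). \tag{3.3}$$

*Proof* Let $k\in S$ and $R_k=F_{k+1}-F_k-J_kd_k$. Since $J_k^T(F_k+J_kd_k)=-\lambda_kd_k$,

$$\begin{aligned}g_{k+1}&=-\lambda_kd_k+J_k^TR_k+(J_{k+1}-J_k)^TF_{k+1}\\&=-\lambda_kd_k+\tfrac12J_*^TF''(0)[d_k,d_k]+O(e_k\|d_k\|^2+f_k\|d_k\|).\end{aligned} \tag{3.4}$$

By Lemma 2.2(a), the remainder multiplied by $\mu_k$ is $O(e_k+\sqrt{\lambda_k})=o(1)$. By Lemmas 2.1(a) and 2.2(b),

$$\lambda_k\|d_k\|\lesssim\lambda_k\|g_k\|+(\|g_k\|+e_k^{q-1})(\|g_k\|+e_k^q)\lesssim(\lambda_k+e_k)\|g_k\|+e_k^{2q-1}.$$

Splitting $d_k$ into $\Pi d_k$ and $d_k-\Pi d_k$, we also get

$$\|J_*^TF''(0)[d_k,d_k]\|\le\kappa\|d_k\|^2+O(e_k\|g_k\|+e_k\|d_k\|^2).$$

Since $\mu_{k+1}\le c_0\mu_k$, it follows that

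$$\gamma_{k+1}\le o(1)\gamma_k+\tfrac12c_0\kappa\,\mu_k\|d_k\|^2+C\nu_k+o(1). \tag{3.5}$$

Thus $\gamma_{k+1}\le\gamma_k/2+C$ for $k\in S$. For $k\notin S$, (3.1) gives $\gamma_{k+1}\lesssim1$. So $\{\gamma_k\}$ is bounded, and (3.2) gives $\lambda_k\lesssim e_k$.

Lemma 2.2(b) now yields $\|d_k\|\lesssim1/(\mu_ke_k)=e_k/\tau_k$. Hence $\mu_k\|d_k\|^2\le\min\{1/4,C/\tau_k\}$, and (3.3) follows from (3.5). □

We now determine the direction from which the iterates approach $x^*$.

**Lemma 3.3** *For $k\in S$,*

$$\|y_{k+1}\|\lesssim e_k^2,\qquad x_{k+1}=(I-M_k/q)u_k+O(e_k^2+e_k/\sqrt{\mu_k}). \tag{3.6}$$

*Furthermore, one of the following holds.*

*(i) $\|u_k\|=o(e_k)$, all large $k$ belong to $S$, and $e_{k+1}\lesssim e_k^2$.*

*(ii) $\|y_k\|\lesssim e_k^2$ and $\rho-o(1)\le e_{k+1}/e_k\le1+o(1)$.*

*Proof* By (3.4) and $\lambda_k\lesssim e_k$, we have $\|g_{k+1}\|\lesssim e_k^2$. Lemma 2.1(a) then bounds $y_{k+1}$. By Lemma 2.1(c),

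$$\|(I-M_k)y_k\|\lesssim\lambda_k\|y_k\|+\|V_2^Ty_k\|\lesssim e_k^2.$$

Together with Lemmas 2.1(b) and 2.2(a), this proves (3.6).

Case I. $\|u_k\|=o(e_k)$. Then $f_k\asymp e_k$. Since $d_k$ minimizes $\|F_k+J_kd\|^2+\lambda_k\|d\|^2$,

$$\|F_k+J_kd_k\|^2\le\|F_k-J_kx_k\|^2+\lambda_ke_k^2\lesssim e_k^4+\lambda_ke_k^2. \tag{3.7}$$

So $F_k+J_kd_k$ and $F(x_k+d_k)$ are both $o(f_k)$, and $r_k\to1$. Finally, $e_{k+1}\le2\|y_{k+1}\|\lesssim e_k^2$.

Case II. There is $a\in(0,1/2]$ such that $\|u_k\|\ge ae_k$ for infinitely many $k$. The eigenvalues of $I-M_k/q$ lie in $[\rho,1]$. If such a $k$ is large and successful, (3.6) therefore gives $e_{k+1}\ge ae_k/4$. Hence $\|y_{k+1}\|\lesssim e_{k+1}^2$, and so $\|u_{k+1}\|\ge ae_{k+1}$. Unsuccessful iterations do not move the iterate. By induction, $\|y_k\|\lesssim e_k^2$ for all large $k$. The bounds on $e_{k+1}/e_k$ follow from (3.6). □

List $S$ as $k_1<k_2<\cdots$. A hat denotes the value just after a successful iteration, so that $\hat\mu_i=\mu_{k_i+1}$, and likewise $\hat e_i,\hat\tau_i,\hat\nu_i,\hat\gamma_i$. The next lemma accounts for rejected steps, which could otherwise trigger a decrease of the multiplier.

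**Lemma 3.4** *If $\hat\gamma_i<\bar p$, then $\hat\mu_{i+1}\ge c_0\hat\mu_i$.*

*Proof* Put $k=k_{i+1}$ and $j=k-k_i-1$. Then $\mu_k=c_0^j\hat\mu_i$ and $\gamma_k=c_0^j\hat\gamma_i$.

If $\gamma_k<p_1$, then $\hat\mu_{i+1}=c_0^{j+1}\hat\mu_i$. If $\gamma_k\in[p_1,p_2]$, then $j\ge1$ and $\hat\mu_{i+1}=c_0^j\hat\mu_i$. If $\gamma_k>p_2$, then $c_0^j>p_2/\bar p\ge c_0/c_1$ and $\hat\mu_{i+1}\ge c_1c_0^j\hat\mu_i$. The claim holds in each case. □

### 3.2 The Three Rates

These lemmas lead to a complete list of the possible rates, for any choice of the parameters.

**Theorem 3.1** *Under Assumption 2.1, an infinite sequence generated by Algorithm 2.1 and converging to $x^*$ satisfies exactly one of the following.*

*(a) (Quadratic) $\|u_k\|=o(e_k)$ and $e_{k+1}\lesssim e_k^2$.*

*(b) (Linear) $\{\tau_k\}$ is bounded, $e_k\to0$ R-linearly, and $\liminf e_{k+1}/e_k\ge\rho$.*

*(c) (Sublinear) $r_k\to1$, and*

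$$\|x_k-x^*\|\asymp k^{-\frac1{2q-3}},\qquad\|F_k\|\asymp k^{-\frac q{2q-3}},\qquad\|g_k\|\asymp k^{-\frac{2q-1}{2q-3}}.$$

*Proof* The three cases exclude each other. Alternative (i) of Lemma 3.3 gives (a). Alternative (ii) with bounded $\{\tau_k\}$ gives (b), by Lemma 2.3. So assume that (ii) holds and $\{\tau_k\}$ is unbounded.

We first show that $\nu_k$ is bounded away from zero. By (ii), $\hat e_i/4\le\hat e_{i+1}\le2\hat e_i$. Hence $\tau_{k_i}\asymp\hat\tau_i$ and $\nu_{k_i}\asymp\hat\nu_i$. For $k_i<k\le k_{i+1}$, we have $\hat\tau_i\le\tau_k\lesssim\hat\tau_{i+1}$ and $\hat\nu_i\le\nu_k$. In particular, $\{\hat\tau_i\}$ is unbounded. Lemma 3.2 gives a constant $C$ with

$$\hat\gamma_i\le C/\hat\tau_i+C\hat\nu_i+o(1),\qquad\hat e_{i+1}\ge(1-C/\hat\tau_i)\hat e_i.$$

Choose $T>C$ and $b>0$ such that

$$C/T+Cb<\bar p,\qquad c_0(1-C/T)^{2q-1}\ge\sqrt{c_0},$$

and put $b'=c_14^{1-2q}b$. Let $i$ be large with $\hat\tau_i\ge T$.

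Case I. $\hat\nu_i\le b$. Then Lemma 3.4 applies, so $\hat\tau_{i+1}\ge\hat\tau_i\ge T$ and $\hat\nu_{i+1}\ge\sqrt{c_0}\,\hat\nu_i$.

Case II. $\hat\nu_i>b$. Then $\hat\nu_{i+1}\ge b'$. Since $\hat e_{i+1}\to0$, we get $\hat\tau_{i+1}\ge b'\hat e_{i+1}^{\,3-2q}\ge T$.

By induction, $\hat\tau_i\ge T$ and $\hat\nu_{i+1}\ge\min\{\sqrt{c_0}\,\hat\nu_i,b'\}$ for all large $i$. Thus $\nu_k\ge b'$ for all large $k$.

Since $\{\gamma_k\}$ is bounded, all three terms in (3.2) are now of order one. Therefore

$$\mu_k\asymp e_k^{1-2q},\qquad\lambda_k\asymp e_k,\qquad f_k\asymp e_k^q,\qquad\|g_k\|\asymp e_k^{2q-1}. \tag{3.8}$$

In particular, $\mu_kf_k\to\infty$, so $r_k\to1$ by Lemma 2.2(d). Both bounds in Lemma 2.2(c) are of order $e_k^{4q-3}$. With $\phi_k=f_k^2$ and $\beta=(2q-3)/(2q)$, we obtain

$$\phi_k-\phi_{k+1}\asymp\phi_k^{1+\beta}.$$

Hence $\phi_{k+1}/\phi_k\to1$, and the mean value theorem gives $\phi_{k+1}^{-\beta}-\phi_k^{-\beta}\asymp1$. So $\phi_k\asymp k^{-1/\beta}$, and (c) follows from (3.8). □

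### 3.3 The Quadratic Case Is Exceptional

In case (a), the iterates approach $x^*$ orthogonally to $N$. This is impossible for $n=1$. For $n\ge2$, we use a cone argument of the kind familiar from stable manifold theory [11].

**Theorem 3.2** *Let $n\ge2$, and let $F$ be real analytic on $R^n$ with finitely many zeros. Suppose that Assumption 2.1 holds, and fix the parameters of Algorithm 2.1. Then the starting points from which the algorithm terminates, or converges to $x^*$ as in Theorem 3.1(a), form a set of Lebesgue measure zero.*

*Proof* For $\mu>0$, the map $\Phi_\mu(x)=x+d$ is analytic on the connected open set $\{F\ne0\}$. By (2.2), it moves points by at most $1/(2\sqrt\mu)$. Brouwer's theorem shows that its image contains every point of sufficiently large norm. By Sard's theorem, $\det\Phi_\mu'$ is not identically zero, so it vanishes only on a null set. Hence preimages of null sets under $\Phi_\mu$ are null.

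All multipliers lie in a countable set $\Lambda$ that does not depend on $x_0$. It therefore suffices to find one null set that every sequence in question visits. Terminating sequences visit the null set $\{g=0\}$.

In case (a), the bound $\mu_k\le c_0^k\mu_0$ gives $\gamma_k\to0$ and $\tau_k\to0$. So eventually $k\in S$ and $\mu_{k+1}=c_0\mu_k$. Fix a small $\delta>0$. For $\mu\in\Lambda$ with $\mu\ge\delta^{-2}$, let $E_\mu$ be the Borel set of points $x_0$ whose orbit $x_{k+1}=\Phi_{c_0^k\mu}(x_k)$ is defined and satisfies

$$\|u_k\|\le\delta e_k,\qquad e_{k+1}\le\delta e_k,\qquad c_0^k\mu e_k^2\le\delta^2\qquad(k\ge0). \tag{3.9}$$

Every sequence of type (a) visits some $E_\mu$. We show that $E_\mu$ is null.

First we claim that, uniformly,

$$\Phi_\mu'(x)=\Pi+O(\delta)\quad\text{if }\ \|u\|\le e/2,\quad\mu\ge\delta^{-2},\quad0<\mu e^2\le\delta^2. \tag{3.10}$$

At such a point, $f\asymp e\le\delta^2$, $\lambda\lesssim\delta^2$ and $e/\sqrt\lambda\lesssim\delta$. Lemma 2.1(c) gives $I-M=\Pi+O(\delta)$. Put $\ell=F+Jd$. As in (3.7), $\|\ell\|\lesssim\sqrt\lambda\,e$, so $\|\ell\|/\lambda\lesssim\delta$. From $J^T\ell+\lambda d=0$ we get $\|V_2^Td\|\lesssim\delta e$, and hence $\|(I-M)d\|\lesssim\delta e$. Differentiating $J^T\ell+\lambda d=0$ in a unit direction $\xi$ gives

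$$\Phi_\mu'(x)\xi=(I-M)\xi-(J^TJ+\lambda I)^{-1}(\dot J^T\ell+J^T\dot Jd)-\frac{\dot\lambda}\lambda(I-M)d.$$

Here $\|\dot J\|\lesssim1$ and $|\dot\lambda|/\lambda\lesssim1/e$. With (2.2), this proves (3.10).

Now take two orbits $x_k,x_k'$ starting in $E_\mu$. Put $\Delta_k=x_k-x_k'$ and $b_k=\max\{\|x_k\|,\|x_k'\|\}$. Then

$$\Delta_{k+1}=\Pi\Delta_k+O(\delta\|\Delta_k\|).$$

Indeed, if $\|\Delta_k\|\le b_k/2$, then (3.10) applies on the segment joining the two points. Otherwise, (3.9) bounds both $\|\Delta_{k+1}\|$ and $\|\Pi\Delta_k\|$ by $4\delta\|\Delta_k\|$.

Suppose that $\Delta_0\in N$. For small $\delta$, induction gives $\|\Delta_k\|\le2\|\Pi\Delta_k\|$ and $\|\Pi\Delta_k\|\ge2^{-k}\|\Delta_0\|$. But $\|\Delta_k\|\le2\delta^kb_0$, so $\Delta_0=0$. Thus $E_\mu$ meets each translate of $N$ at most once, and it is null by Fubini's theorem. □

## 4 The Critical Value of $c_0$

It remains to decide between cases (b) and (c) of Theorem 3.1.

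### 4.1 When Linear Convergence Is Impossible

The first result includes the critical value itself.

**Theorem 4.1** *Suppose that Assumption 2.1 holds and*

$$c_0\ge\Big(\frac q{q-1}\Big)^2,\qquad c_0\kappa<8\bar p. \tag{4.1}$$

*Then case (b) of Theorem 3.1 does not occur, for any $x_0$ and $\mu_0$.*

*Proof* Suppose that (b) occurs. Then $\nu_k=\tau_ke_k^{2q-3}\to0$. By (3.3) and (4.1), $\hat\gamma_i<\bar p$ for large $i$. Lemma 3.4 gives $\hat\mu_{i+1}\ge c_0\hat\mu_i$, so $\sum_i\hat\mu_i^{-1/2}<\infty$.

Let $k=k_{i+1}$ and $v=z_k/\|z_k\|$. Since $\|y_k\|\lesssim e_k^2$, Lemma 2.1(b) gives $u_k=e_kv+O(e_k^2)$ and $\|J_kv\|\lesssim f_k/e_k$. By the Cauchy–Schwarz inequality and the boundedness of $\tau_k$,

$$v^T(I-M_k)v\ge\frac{\lambda_k}{\|J_kv\|^2+\lambda_k}\gtrsim\tau_k\ge\hat\tau_i.$$

Take the inner product of (3.6) with $v$, and use $e_k\lesssim\mu_k^{-1/2}\le\hat\mu_i^{-1/2}$. This gives

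$$\hat e_{i+1}\ge\rho\,(1+c\hat\tau_i-C\hat\mu_i^{-1/2})\,\hat e_i.$$

Since $c_0\rho^2\ge1$, we obtain

$$\hat\tau_{i+1}\ge(1+c\hat\tau_i-C\hat\mu_i^{-1/2})^2\,\hat\tau_i. \tag{4.2}$$

Dropping the term $c\hat\tau_i$ and using summability, we find $\inf_i\hat\tau_i>0$. The factor in (4.2) then eventually exceeds a fixed number larger than one. So $\hat\tau_i\to\infty$, a contradiction. □

When $q\ge3$, a curved valley can rule out linear convergence for all parameter values.

**Theorem 4.2** *Suppose that Assumption 2.1 holds and $N$ is spanned by a unit vector $v$. If $F(sv)=as^j+O(|s|^{j+1})$ with $a\ne0$ and $2\le j<q$, then case (b) of Theorem 3.1 does not occur, for any choice of the parameters.*

*Proof* Suppose that (b) occurs. Then there is $\theta>0$ such that $e_{k+1}\le(1-\theta)e_k$ for infinitely many $k$. These iterations are successful, and we consider only them.

Write $u_k=s_kv$, so that $|s_k|/e_k\to1$. By (3.6),

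$$\beta_k:=s_{k+1}/s_k=1-v^TM_kv/q+o(1).$$

Hence $\beta_k\in[1/4,1-\theta/2]$ and $v^TM_kv\gtrsim1$. On the other hand, Lemma 2.1(c) gives

$$v^TM_kv\le\|V_1^Tv\|^2+\frac{\|\Sigma_2\|^2}{\lambda_k}\lesssim e_k^2+\frac1{\mu_k}\Big(1+\frac{e_k^{q-1}}{f_k}\Big)^2.$$

Since $\mu_k\to\infty$, we must have $f_k=o(e_k^{q-1})$. Therefore $R_k=F_{k+1}-(F_k+J_kd_k)$ satisfies

$$\|R_k\|\le2f_k=o(e_k^j). \tag{4.3}$$

Put $G(x)=F(x)-J_*x$. Then $G(u)=F(u)$, and

$$G(x)=G(u)+O(e\|y\|),\qquad G'(x)=G'(u)+O(\|y\|),\qquad G'(x)=O(e).$$

From $J_*y=F(x)-G(x)$ we get $\|y\|\lesssim f+e^j$. So $y_k$ and $y_{k+1}$ are $O(e_k^j)$, and

$$\begin{aligned}R_k&=G(u_{k+1})-G(u_k)-G'(u_k)(u_{k+1}-u_k)+O(e_k^{j+1})\\&=as_k^j\big(\beta_k^j-1-j(\beta_k-1)\big)+O(e_k^{j+1}).\end{aligned}$$

By strict convexity, $\beta^j-1-j(\beta-1)$ has a positive minimum on $[1/4,1-\theta/2]$. This contradicts (4.3). □

### 4.2 When Linear Convergence Occurs

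For the converse, we view the LM step as a perturbed Newton step, as in [7].

**Assumption 4.1** (a) $F(u)=O(\|u\|^q)$ for $u\in N$.

(b) $H'(v):N\to(\operatorname{range}J_*)^\perp$ is nonsingular for some unit vector $v\in N$.

(c) $p_0<1-\rho^{2q}$.

Condition (a) is automatic for $q=2$. Condition (b) is automatic for $\dim N=1$. Condition (c) holds whenever $p_0\le0.86$.

**Lemma 4.1** *Under Assumptions 2.1 and 4.1, there are $\delta_0\in(0,1/2)$ and $C\ge1$ with the following property. Let $x=s\xi+s^q\eta$, where $s>0$, $\xi\in N$, $\eta\in N^\perp$, and*

$$\|\xi-v\|\le\delta_0,\qquad\|\eta\|\le\delta_0,\qquad s+\mu s^2\le\delta_0.$$

*Then the step with multiplier $\mu$ is successful, and $x+d=(\rho s)\xi'+(\rho s)^q\eta'$ with $\xi'\in N$, $\eta'\in N^\perp$ and*

$$\|\xi'-\xi\|+\|\eta'\|\le C(s+\mu s^2).$$

*Proof* Let $\bar H$ be the Taylor term of degree $q$ of $F$ restricted to $N$. By (2.1), $P\bar H=H$. Put

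$$G_s(\xi,\eta)=s^{-q}F(s\xi+s^q\eta),\qquad G_0(\xi,\eta)=\bar H(\xi)+J_*\eta.$$

On bounded sets, $G_s-G_0$ and its first derivatives are $O(s)$. By Assumption 4.1(b), $G_0'$ is nonsingular near $(v,0)$. By Euler's identity, the Newton step for $G_0$ is $-(\xi/q,\eta)$.

Write $d=sa+s^qb$ with $a\in N$ and $b\in N^\perp$. Then $(a,b)$ minimizes

$$\|G_s+G_s'\cdot(a,b)\|^2+\mu\|G_s\|^2(s^2\|a\|^2+s^{2q}\|b\|^2),$$

where $G_s$ and $G_s'$ are evaluated at $(\xi,\eta)$. The normal equations give $(a,b)=-(\xi/q,\eta)+O(s+\mu s^2)$, which is the stated estimate.

Consequently, $\|F(x+d)\|/\|F(x)\|=\rho^q+O(\delta_0)$. Since $Pred\le f^2$, we obtain $r\ge1-\rho^{2q}-O(\delta_0)\ge p_0$ for small $\delta_0$. □

**Theorem 4.3** *Suppose that Assumptions 2.1 and 4.1 hold and $c_0<(q/(q-1))^2$. For any $\mu_0$, every neighbourhood of $x^*$ contains a nonempty open set of starting points for which $x_k\to x^*$ and $e_{k+1}/e_k\to\rho$.*

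*Proof* Put $s_k=\rho^ks_0$. For sufficiently small $s_0>0$,

$$\sum_k(s_k+\mu_ks_k^2)\le\frac{s_0}{1-\rho}+\frac{\mu_0s_0^2}{1-c_0\rho^2}\le\frac{\delta_0}{2C}.$$

Take $x_0=s_0\xi_0+s_0^q\eta_0$ with $\|\xi_0-v\|<\delta_0/2$ and $\|\eta_0\|<\delta_0$. By induction, Lemma 4.1 applies at every iteration, and $x_k=s_k\xi_k+s_k^q\eta_k$. The sequence $\{\xi_k\}$ converges to a nonzero vector, so $e_k/s_k$ has a positive limit. □

For $q=2$, large curvature has the opposite effect to that in Theorem 4.2. It keeps the gradient large enough for (1.4) to restrain $\mu_k$. Note that replacing $F$ by $\alpha F$ multiplies $\kappa$ by $\alpha^2$.

**Theorem 4.4** *Suppose that Assumption 2.1 holds with $q=2$, $\dim N=1$ and $\kappa>0$. Fix any parameters with $p_0<15/16$, and apply Algorithm 2.1 to $\alpha F$. If $\alpha$ is sufficiently large, every neighbourhood of $x^*$ contains a nonempty open set of starting points for which $1/3\le e_{k+1}/e_k\le2/3$ for all $k$.*

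*Proof* For given $x$ and $\mu$, the scaling leaves $d$ and $r$ unchanged and replaces $g$ by $\alpha^2g$. For a small $\delta>0$, let $W$ be the set of pairs $(x,\mu)$ with

$$x=sv+s^2\eta,\quad\eta\in N^\perp,\qquad0<s<\delta,\quad\|\eta\|<\sqrt\delta,\quad\mu s^2<\delta.$$

By Lemma 4.1, a step from $W$ is successful and leads to $s'v+s'^2\eta'$, where $s'/s=1/2+O(\delta)$ and $\eta'=O(\delta)$. On $W$,

$$\|g\|=s^2\big\|J_*^T\big(\tfrac12F''(0)[v,v]+J_*\eta\big)\big\|+O(s^3)\ge\kappa s^2/4.$$

Hence $\mu$ is increased only if $\alpha^2\kappa\mu s^2<4p_1$. If $\alpha^2\ge4c_0p_1/(\kappa\delta)$, this implies $c_0\mu s^2<\delta$. So $W$ is invariant, and $e_{k+1}/e_k=1/2+O(\delta)$. □

Thus, for $c_0\ge4$ in this setting, linear convergence is impossible for small $\alpha$ and occurs on an open set for large $\alpha$. For $q\ge3$ and $\dim N=1$, the answer is independent of scaling.

**Corollary 4.1** *Suppose that Assumption 2.1 holds with $\dim N=1$ and $q\ge3$, and that $p_0<1-\rho^{2q}$. Then case (b) of Theorem 3.1 occurs for some starting point if and only if*

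$$F(u)=O(\|u\|^q)\ \text{ on }N\qquad\text{and}\qquad c_0<\Big(\frac q{q-1}\Big)^2.$$

*In particular, it never occurs when $c_0\ge9/4$.*

*Proof* If the first condition fails, apply Theorem 4.2. If it holds, then $\kappa=0$, and Theorems 4.1 and 4.3 apply. □

## 5 Results on Test Problems

We now verify the hypotheses for two problems of Moré, Garbow and Hillstrom [8]. The statements concern exact arithmetic, and no computations are involved. In the definitions of these problems, subscripts denote components.

Powell's singular function is

$$F(x)=\big(x_1+10x_2,\ \sqrt5(x_3-x_4),\ (x_2-2x_3)^2,\ \sqrt{10}(x_1-x_4)^2\big)^T.$$

**Corollary 5.1** *Apply Algorithm 2.1 to Powell's singular function. If $c_0\ge4$, then $\|x_k\|\asymp1/k$ for almost every $x_0\in R^4$. If $c_0<4$ and $p_0<15/16$, then $\|x_{k+1}\|/\|x_k\|\to1/2$ on a nonempty open set of starting points.*

*Proof* The four linear forms in $F$ are independent. So $\|F\|^2$ is convex, has bounded level sets, and has $0$ as its only stationary point.

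By [13, Theorem 2.2], if $F$ and $J$ are Lipschitz continuous on $R^n$, the algorithm terminates or $g_k\to0$. Here all iterates and trial points stay in a ball, by (2.2), so we may apply that theorem after cutting $F$ off outside a larger ball. Thus every infinite sequence converges to $0$.

The space $N$ is the common kernel of the first two forms, and $H$ consists of the last two components of $F$. Hence Assumption 2.1 holds with $q=2$ and $\kappa=0$. Moreover, $H'(v)$ is nonsingular when neither of the last two forms vanishes at $v$. Apply Theorems 3.1, 3.2, 4.1 and 4.3. □

Problem 9 in the tables of [13] comes from the discrete boundary value function

$$F_i(x)=2x_i-x_{i-1}-x_{i+1}+\tfrac12t^2(x_i+it+1)^3,\qquad t=\frac1{n+1},$$

with zero boundary values. Following [10], it is made singular at its root $x^*$ by setting

$$\hat F(x)=F(x)-J(x^*)\Pi(x-x^*).$$

Here $\Pi$ projects orthogonally onto a space $N$ spanned either by $\mathbf 1=(1,\dots,1)^T$, or by $\mathbf 1$ and $(1,-1,1,\dots)^T$. The experiments of [13] use $n=10$ and $n=3000$, with $p_1=1/4$, $p_2=3/4$, $c_0=4$ and $c_1=1/4$. For these values and $q=2$, condition (4.1) reads $\kappa<3/32$.

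**Corollary 5.2** *Let $n\ge10$, and apply Algorithm 2.1 with these values to either version of $\hat F$. For almost every $x_0$ from which the iterates converge to $x^*$, and in particular for almost every $x_0$ near $x^*$,*

$$\|x_k-x^*\|\asymp k^{-1},\qquad\|g_k\|\asymp k^{-3}.$$

*Proof* The numbers $\omega_i=x_i^*+it+1$ satisfy

$$\omega_{i-1}-2\omega_i+\omega_{i+1}=t^2\omega_i^3/2,\qquad\omega_0=1,\quad\omega_{n+1}=2.$$

The discrete maximum principle gives $0<\omega_i\le2$. So $J(x^*)$ is an irreducible nonsingular M-matrix of norm at most $4+6t^2$, and its inverse has positive entries.

The Jacobian of $\hat F$ at $x^*$ has kernel $N$ and range $J(x^*)N^\perp$. For $0\ne v\in N$, the vector

$$b=\hat F''(x^*)[v,v]=(3t^2\omega_iv_i^2)_i$$

is nonnegative and nonzero. Hence $\mathbf 1^TJ(x^*)^{-1}b>0$. Since $\mathbf 1\in N$, the vector $b$ is not in that range. So Assumption 2.1 holds with $q=2$.

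A unit vector of $N$ is constant on the odd indices and on the even indices, so $\|v\|_\infty\le\lfloor n/2\rfloor^{-1/2}$. Therefore

$$\kappa\le\frac{6t^2(4+6t^2)}{\sqrt{\lfloor n/2\rfloor}}<0.09<\frac3{32}.$$

Finally, $\hat F_i$ equals $t^2x_i^3/2$ plus terms of lower degree, so $\hat F$ has finitely many zeros. Apply Theorems 2.1, 3.1, 3.2 and 4.1. □

From such a starting point, reaching $\|g_k\|\le\varepsilon$ takes a number of iterations of exact order $\varepsilon^{-1/3}$ as $\varepsilon\to0$. Near $x^*$, the classical rule needs only $O(\log(1/\varepsilon))$ iterations, by Remark 2.1.

*Remark 5.1* This does not conflict with the small iteration counts in [13], because the slowdown develops gradually at the critical value. For $F(x)=x^2$, put $\sigma_k=\mu_kx_k^2/4$. While steps are accepted and $\mu_k$ is increased,

$$x_{k+1}=\frac{1+2\sigma_k}{2+2\sigma_k}\,x_k,\qquad\sigma_{k+1}=\frac{c_0}4\Big(\frac{1+2\sigma_k}{1+\sigma_k}\Big)^2\sigma_k.$$

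For $c_0>4$, a small $\sigma_0$ reaches order one after $O(\log(1/\sigma_0))$ iterations. For $c_0=4$, it takes about $1/(2\sigma_0)$ iterations. With the values $\mu_0=10^{-8}$ and $\varepsilon=10^{-6}$ of [13] and $x_0=1$, the run stops long before that.

## 6 Conclusion and Discussion

At a solution of order $q$, the rule (1.4) admits only three rates: quadratic, linear, and $k^{-1/(2q-3)}$. In the last case $r_k\to1$, so the model is accurate and the steps are short only because the multiplier is too large. When $c_0\kappa<8\bar p$ and Assumption 4.1 holds, linear convergence is possible exactly for $c_0<(q/(q-1))^2$. This threshold tends to one as $q$ grows, so no fixed $c_0>1$ permits linear convergence at all multiplicities, even for scalar equations.

Two questions remain open. For $q=2$ and $c_0\ge4$, we have not located the transition between the small curvature of Theorem 4.1 and the large curvature of Theorem 4.4. We have also not treated solutions whose reduced equation vanishes to different orders in different null directions.
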